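# Sharp limits on extending Lipschitz quasi-monotone cost operators from the feasible set in real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseng-type methods evaluate the cost operator of a variational inequality outside the feasible set. The inertial viscosity method of Abuchu et al. assumes that this operator is quasi-monotone, Lipschitz and sequentially weakly continuous on the whole Hilbert space. We study how much of this can be arranged when the operator is given only on the feasible set. On the unit ball of $\ell_2$ we construct a monotone, Lipschitz, sequentially weakly continuous operator without zeros for which each of the three properties is kept by some extension, but no extension to a larger ball keeps two of them. We also consider bounded closed convex sets with more than one point, in dimension at least two. All Lipschitz quasi-monotone operators on such a set have quasi-monotone extensions that are $\alpha$-Hölder on bounded sets if and only if the set is uniformly convex of power type $1/\alpha$. The best exponent never exceeds $1/2$, and it equals $1/2$ for balls.

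**Mathematics Subject Classification:** 47H05; 47J20; 52A07; 54C20

**Keywords:** Quasi-monotone operator; Variational inequality; Hölder extension; Sequential weak continuity; Uniformly convex set

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal K\subset\mathcal H$ be nonempty, closed and convex, and let $\mathcal L:\mathcal K\to\mathcal H$. The associated variational inequality problem is to

$$\text{find } q^*\in\mathcal K \text{ with } \langle\mathcal Lq^*,y-q^*\rangle\ge0\quad\text{for all }y\in\mathcal K.\tag{1.1}$$

Only the values of $\mathcal L$ on $\mathcal K$ enter (1.1). Tseng's method [16],

$$z_n=P_{\mathcal K}(q_n-\zeta\mathcal Lq_n),\qquad q_{n+1}=z_n-\zeta(\mathcal Lz_n-\mathcal Lq_n),\tag{1.2}$$

also uses values outside $\mathcal K$. Accordingly, work on (1.2) for quasi-monotone problems commonly places its hypotheses on all of $\mathcal H$ (see [11, 18]). Abuchu et al. [1] added inertia, viscosity and a fixed point constraint to (1.2). Their assumption (B2) requires $\mathcal L:\mathcal H\to\mathcal H$ to be

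$$\text{(Q) quasi-monotone,}\qquad\text{(L) Lipschitz,}\qquad\text{(W) sequentially weakly continuous.}$$

The proof of [1, Lemma 4.4] applies (Q) at points that may lie outside $\mathcal K$. In [1, Example 5.1], however, (Q) and (L) are checked for $\mathcal Lq=(a-\|q\|)q$ only on a ball in $\ell_2$ of radius less than $a$. Both fail on $\ell_2$, and both are restored by changing the formula outside the ball to $(a-\|q\|)_+q$. This suggests two questions. Can an operator that satisfies (B2) on $\mathcal K$ always be extended so that it satisfies (B2) on $\mathcal H$? If not, how much regularity can a quasi-monotone extension keep?

Lipschitz continuity and monotonicity can each be preserved separately, by the theorems of Kirszbraun [10] and Minty [13]. Ryu et al. [15] showed that monotone Lipschitz data on a finite set need not have a monotone extension with the same Lipschitz constant. More is known for real-valued functions. Azagra and Mudarra [3] characterized the data that admit smooth convex extensions. Matoušková [12] proved that bounded, weakly continuous, Lipschitz functions on weakly closed subsets of reflexive spaces have weakly continuous Lipschitz extensions.

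The closest work is that of De Bernardi and Veselý [6, 7] on quasiconvex functions. They obtained uniformly continuous quasiconvex extensions from uniformly convex sets. They also showed that Lipschitz continuity can be lost, and that continuity can be lost on finite-dimensional bodies that are not strictly convex. The idea that the rotundity of the domain governs such extensions is theirs.

We answer both questions.

- On the unit ball of $\ell_2$ there is a monotone operator without zeros that satisfies (Q), (L) and (W), although no extension to a larger ball satisfies any two of them (Theorem 5.3).
- Let $\dim\mathcal H\ge2$, and let $\mathcal K$ be bounded with more than one point. All Lipschitz quasi-monotone operators on $\mathcal K$ have quasi-monotone extensions that are $\alpha$-Hölder on bounded sets exactly when $\mathcal K$ is uniformly convex of power type $1/\alpha$. The same criterion governs monotone extensions of monotone operators, when the Hölder bound is required to be uniform (Theorem 4.7).

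In particular, for monotone operators on a ball the loss is in the exponent, and not merely in the constant. Also, the Hilbert-valued analogue of Matoušková's theorem fails even if the Lipschitz constant may increase arbitrarily. None of our results depends on the convergence theorem of [1].

## 2 Preliminaries

We write $B[c,r]$ for a closed ball and $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $C$, let $P_C$ be the metric projection and $d_C$ the distance function. For $x\notin C$, put $\nu_C(x)=(x-P_Cx)/d_C(x)$. Recall that Lipschitz curves in $\mathcal H$ are differentiable almost everywhere.

**Lemma 2.1** ([5]) *The maps $P_C$ and $I-P_C$ are nonexpansive, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$. The function $d_C$ is convex and $1$-Lipschitz, and it has gradient $\nu_C$ outside $C$.*

**Definition 2.1** An operator $\mathcal L:D\to\mathcal H$, where $D\subset\mathcal H$, is

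(i) *monotone* if $\langle\mathcal Lx-\mathcal Ly,x-y\rangle\ge0$ for all $x,y\in D$;

(ii) *quasi-monotone* if $\langle\mathcal Lx,y-x\rangle>0$ implies $\langle\mathcal Ly,y-x\rangle\ge0$ for all $x,y\in D$;

(iii) *sequentially weakly continuous* if $x_k\rightharpoonup x$ in $D$ implies $\mathcal Lx_k\rightharpoonup\mathcal Lx$.

Item (ii) is the standard notion, and it is the one used in the proofs of [1]. The signs printed in [1, Definition 2.2(iv)] are reversed.

**Definition 2.2** Let $\mathcal K$ be bounded. For a unit vector $n$ and $h\ge0$, define the support function and the slice of depth $h$ by

$$\sigma(n)=\max_{y\in\mathcal K}\langle n,y\rangle,\qquad S(n,h)=\{y\in\mathcal K:\langle n,y\rangle\ge\sigma(n)-h\}.$$

For $0<\alpha\le1$, we call $\mathcal K$ *uniformly convex of power type $1/\alpha$* if there is $M\ge1$ such that

$$\operatorname{diam}S(n,h)\le Mh^\alpha\quad\text{for all such } n \text{ and } h.\tag{2.1}$$

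The usual definition asks that, for some $c>0$, the set $\mathcal K$ contain a ball of radius $c\|p-q\|^{1/\alpha}$ about the midpoint of any $p,q\in\mathcal K$. This clearly implies (2.1), and part (i) below gives the converse. Parts (i) and (ii) are known (see [4]).

**Lemma 2.2** *Let $\dim\mathcal H\ge2$, and let $\mathcal K$ have more than one point and satisfy (2.1).*

(i) *If $p,q\in\mathcal K$, then $B\big[\frac{p+q}2,\frac12(\|p-q\|/M)^{1/\alpha}\big]\subset\mathcal K$. In particular, $\mathcal K$ has interior points.*

(ii) *We have $\alpha\le1/2$.*

(iii) *If $d_{\mathcal K}(x),d_{\mathcal K}(y)\le D$ and $\frac{x+y}2\notin\mathcal K$, then $\|x-y\|\le2M(D^\alpha+D)$.*

*Proof* (i) For a unit vector $n$, let $h=\sigma(n)-\langle n,\frac{p+q}2\rangle$. Then $p,q\in S(n,2h)$, so $h\ge\frac12(\|p-q\|/M)^{1/\alpha}$. Since $n$ is arbitrary, the separation theorem gives the inclusion.

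(ii) Let $c$ be an interior point and put $\varrho=\inf_n(\sigma(n)-\langle n,c\rangle)>0$, so that $B[c,\varrho]\subset\mathcal K$. For $0<h<\varrho$, choose $n$ with $\sigma(n)\le\langle n,c\rangle+\varrho+h$, and a unit vector $e\perp n$. The points $c+(\varrho-h)n\pm\sqrt{\varrho h}\,e$ lie in $S(n,2h)$. Thus $2\sqrt{\varrho h}\le M(2h)^\alpha$, and we let $h\to0$.

(iii) The midpoint of $P_{\mathcal K}x$ and $P_{\mathcal K}y$ is within $D$ of $\frac{x+y}2$. By (i), $\|P_{\mathcal K}x-P_{\mathcal K}y\|\le M(2D)^\alpha$. Hence $\|x-y\|\le M(2D)^\alpha+2D$. □

**Lemma 2.3** *On the half-plane $\{(y,t):t\ge0\}$ let $\rho=\sqrt{y^2+t^2}$ and $\psi=y/\rho$, with $\psi=0$ at the origin. The field*

$$\Psi(y,t)=(\psi t,-\psi y)$$

*is monotone and $2$-Lipschitz, and $\Psi(y,t)\perp(y,t)$. For $t>0$, the derivatives in a direction $\dot x=(\dot y,\dot t)$ satisfy*

$$|\dot\psi|\le\|\dot x\|/\rho,\qquad\|\dot\Psi\|\le2\|\dot x\|,\qquad\langle\dot\Psi,\dot x\rangle\ge t^2\dot\psi^2.\tag{2.2}$$

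*Proof* We have $\dot\psi=t(t\dot y-y\dot t)/\rho^3$ and $\dot\Psi=\dot\psi\,(t,-y)+\psi\,(\dot t,-\dot y)$. These give the first two bounds, and also

$$\langle\dot\Psi,\dot x\rangle=\dot\psi\,(t\dot y-y\dot t)=\rho^3\dot\psi^2/t\ge t^2\dot\psi^2.$$

Integrate along segments and use the continuity of $\Psi$ on the closed half-plane. □

## 3 Main results

We first describe the extension. Throughout, $\omega(u)=u^\alpha+u$.

**Assumption 3.1**

(A1) $\dim\mathcal H\ge2$, and $\mathcal K$ is bounded, closed and convex, with more than one point.

(A2) $\mathcal K$ satisfies (2.1). Thus $\alpha\le1/2$.

(A3) $\mathcal L:\mathcal K\to\mathcal H$ is quasi-monotone and $1$-Lipschitz.

An $\ell$-Lipschitz operator is handled by extending $\mathcal L/\ell$ and multiplying the result by $\ell$.

**Construction 3.2**

*Step 1.* For each unit vector $n$ choose $c(n)\in S(n,0)$. Put $\mathcal K_{-1}=\mathcal K$ and, for $j\ge0$,

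$$t_j=2^{-j},\qquad R_j=M^2t_j^{2\alpha-1},\qquad\mathcal K_j=\bigcap_{\|n\|=1}B[c(n)-R_jn,\;R_j+t_j].$$

Write $d_j=d_{\mathcal K_j}$, $\nu_j=\nu_{\mathcal K_j}$, $d=d_{\mathcal K}$ and $P=P_{\mathcal K}$.

*Step 2.* Put $\beta=\alpha/2$ and

$$\gamma_{-1}(u)=\omega(u),\qquad\gamma_0(u)=u,\qquad\gamma_j(u)=t_j^{\alpha-1}u\,(1+u/t_j)^{\beta-1}\quad(j\ge1).$$

Define

$$\mathcal Nx=\sum_{j\ge-1}\gamma_j(d_j(x))\,\nu_j(x),$$

where the $j$th term is zero on $\mathcal K_j$.

*Step 3.* With the constant $A$ of Lemma 4.2, set

$$\mathcal Gx=\mathcal LPx+A\,\mathcal Nx.$$

If $\mathcal L$ is monotone, take $\mathcal G$ as the extension.

*Step 4.* In general, put $A_1=A^2+2M$ and

$$\widetilde{\mathcal L}x=\lambda(x)\,\mathcal Gx,\qquad\lambda(x)=\Big(1-\frac{A_1\,\omega(d(x))}{\|\mathcal LPx\|}\Big)_+,$$

with $\lambda(x)=0$ when $\mathcal LPx=0$.

**Remark 3.3**

(i) Step 3 has the form of Robinson's normal map $\mathcal LP+I-P$ [14], with $I-P$ replaced by a field that grows like $d^\alpha$ near $\mathcal K$.

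(ii) The boundary of $\mathcal K$ may have points of zero curvature. The sets $\mathcal K_j$ are strongly convex in the sense of Vial [17], and $\mathcal K_j$ supplies the curvature needed at distance about $t_j$ from $\mathcal K$.

(iii) Adding a monotone field can destroy quasi-monotonicity. The last term of (4.1) below, together with Step 4, prevents this.

(iv) All constants depend only on $\alpha$ and $M$, and not on the dimension. No assumption is made on the zeros of $\mathcal L$.

## 4 Extension analysis

Assumption 3.1 is in force up to and including Theorem 4.4.

**Lemma 4.1** *Let $j\ge0$. Then $\mathcal K\subset\mathcal K_j$ and $d-t_j\le d_j\le d$. If $x\notin\mathcal K_j$, $p=P_{\mathcal K_j}x$ and $q\in\mathcal K_j$, then*

$$\langle\nu_j(x),p-q\rangle\ge\frac{\|p-q\|^2}{8R_j}.$$

*Proof* Let $y\in\mathcal K$ and $h=\langle n,c(n)-y\rangle\ge0$. Since $2\alpha\le1$,

$$\|y-c(n)\|^2\le M^2h^{2\alpha}\le R_j(t_j+h).$$

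Therefore

$$\|y-c(n)+R_jn\|^2\le R_j(t_j+h)-2R_jh+R_j^2\le(R_j+t_j)^2,$$

so $y\in\mathcal K_j$. If $x\in\mathcal K_j\setminus\mathcal K$, the ball with $n=\nu_{\mathcal K}(x)$ gives $d(x)=\langle n,x\rangle-\sigma(n)\le t_j$. The bounds on $d_j$ follow.

Let $B[c,R]$ be one of the balls defining $\mathcal K_j$. Then $R\le2R_j$, since $t_j\le1\le R_j$. The midpoint $\bar p$ of $p$ and $q$ satisfies $\|\bar p-c\|^2\le R^2-\|p-q\|^2/4$. Hence $\|\bar p-c\|\le R-\delta$, where $\delta=\|p-q\|^2/(16R_j)$. Thus $\bar p+\delta\nu_j(x)\in\mathcal K_j$, and Lemma 2.1 gives $\langle\nu_j(x),\bar p-p\rangle+\delta\le0$. □

We now work along an arbitrary line $x(s)=x_0+sv$ with $\|v\|=1$. A prime denotes differentiation in $s$. Put

$$p=Px(s),\qquad a=x(s)-p,\qquad f=\langle\mathcal Lp,v\rangle,\qquad m=\langle\mathcal Nx(s),v\rangle.$$

**Lemma 4.2** *The field $\mathcal N$ vanishes on $\mathcal K$, and $m$ is nondecreasing on every line. There is $A\ge1$, depending only on $\alpha$ and $M$, such that $\|\mathcal Nx-\mathcal Ny\|\le A\,\omega(\|x-y\|)$ for all $x,y$, and*

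$$Am'\ge\|a'\|+\frac{2|m|}{\omega(d)}\tag{4.1}$$

*for almost every $s$ with $x(s)\notin\mathcal K$.*

*Proof* In this proof $c$ and $C$ denote positive constants depending only on $\alpha$ and $M$. Each profile satisfies

$$\beta\gamma_j(u)\le u\,\frac{d\gamma_j}{du}(u)\le\gamma_j(u).\tag{4.2}$$

For $j\ge1$ we have $\gamma_j(u)\le\min\{t_j^{\alpha-1}u,\ t_j^{\alpha-\beta}u^\beta\}$. Summing the first bound over $t_j\ge u$ and the second over $t_j<u$ gives

$$\sum_{j\ge-1}\gamma_j(u)\le C\omega(u).\tag{4.3}$$

*Continuity.* By (4.2), $\gamma_j$ is nondecreasing and $\gamma_j(u)/u$ is nonincreasing, so $\gamma_j$ is subadditive. If $\|\xi\|\ge\|\eta\|>0$ and $\delta=\|\xi-\eta\|$, then

$$\Big\|\gamma_j(\|\xi\|)\frac{\xi}{\|\xi\|}-\gamma_j(\|\eta\|)\frac{\eta}{\|\eta\|}\Big\|\le\gamma_j(\delta)+2\gamma_j(\|\eta\|)\min\Big\{1,\frac{\delta}{\|\eta\|}\Big\}\le3\gamma_j(\delta).$$

The resulting bound extends to $\eta=0$ by continuity. Since $I-P_{\mathcal K_j}$ is nonexpansive, (4.3) gives the stated modulus for $\mathcal N$. By Lemma 4.1, $\mathcal N=0$ on $\mathcal K$.

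*A single term.* Let $m_j=\gamma_j(d_j)\langle\nu_j,v\rangle$. This is the derivative of the convex function $s\mapsto\int_0^{d_j(x(s))}\gamma_j(u)\,du$, so it is nondecreasing. Hence $m=\sum_jm_j$ is nondecreasing, and $m'\ge\sum_jm_j'$ almost everywhere.

Put $p_j=P_{\mathcal K_j}x(s)$ and $a_j=x(s)-p_j$. Almost everywhere on $\{d_j>0\}$,

$$v=p_j'+a_j',\qquad a_j'=d_j'\nu_j+d_j\nu_j',\qquad\langle\nu_j,\nu_j'\rangle=0,\qquad d_j'=\langle\nu_j,v\rangle.$$

Lemma 4.1, applied at two nearby points of the line, gives $\langle\nu_j',p_j'\rangle\ge\|p_j'\|^2/(4R_j)$. For $j=-1$ this holds with $1/R_{-1}=0$, by Lemma 2.1. Moreover,

$$d_j''=\langle\nu_j',p_j'\rangle+d_j\|\nu_j'\|^2\ge0.$$

Differentiating $m_j=\gamma_j(d_j)d_j'$ and using (4.2), we obtain

$$m_j'\ge\beta\frac{\gamma_j(d_j)}{d_j}\big((d_j')^2+d_jd_j''\big)\ge\beta\frac{\gamma_j(d_j)}{d_j}\Big(\|a_j'\|^2+\frac{d_j}{4R_j}\|p_j'\|^2\Big).\tag{4.4}$$

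*Three estimates.* We claim that, almost everywhere on $\{d>0\}$,

$$m'\ge\beta\frac{\omega(d)}d\|a'\|^2,\qquad m'\ge c\,\frac d{\omega(d)},\qquad m'\ge c\,\frac{m^2}{d\,\omega(d)}.\tag{4.5}$$

The first follows from (4.4) with $j=-1$.

For the second, suppose that $d<2$ and choose $j\ge1$ with $2t_j\le d<4t_j$. Then $t_j\le d_j\le4t_j$, so $\gamma_j(d_j)/d_j\ge t_j^{\alpha-1}/5$. Since $\|a_j'\|^2+\|p_j'\|^2\ge1/2$, the last bracket in (4.4) is at least $t_j^{2-2\alpha}/(8M^2)$. Hence $m'\ge c\,d^{1-\alpha}\ge c\,d/\omega(d)$. If $d\ge2$, then $d_0\ge1$, and the term $j=0$ gives $m'\ge\beta/(8M^2)\ge c\,d/\omega(d)$.

For the third, the first inequality in (4.4) gives $m_j^2\le\beta^{-1}d\,\gamma_j(d)\,m_j'$. This is also true where $d_j=0$. The Cauchy–Schwarz inequality and (4.3) now give $m^2\le Cd\,\omega(d)\,m'$.

Multiplying the middle estimate in (4.5) by each of the other two, we find $m'\ge c\|a'\|$ and $m'\ge c|m|/\omega(d)$. Thus (4.1) holds for large $A$. □

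For a differentiable quasi-monotone operator on an open set, $\langle D\mathcal L(x)w,w\rangle\ge0$ whenever $w\perp\mathcal Lx$ (see [9]). The next lemma is a quantitative form of this fact.

**Lemma 4.3** *For almost every $s$ with $\mathcal Lp\ne0$,*

$$f'\ge-\frac{2|f|}{\|\mathcal Lp\|}-\|a'\|.$$

*If $\mathcal L$ is monotone, then $f'\ge-\|a'\|$ for almost every $s$.*

*Proof* In the monotone case,

$$f'=\langle(\mathcal Lp)',p'\rangle+\langle(\mathcal Lp)',a'\rangle\ge-\|a'\|.$$

In general, fix a compact interval on which $\mathcal Lp\neq0$, and an interior point $x^\circ$ of $\mathcal K$. Put $p_\varepsilon=(1-\varepsilon)p+\varepsilon x^\circ$ and $f_\varepsilon=\langle\mathcal Lp_\varepsilon,v\rangle$. For small $\varepsilon>0$, the curve $p_\varepsilon$ lies in the interior of $\mathcal K$, and $\mathcal Lp_\varepsilon\ne0$ on the interval.

Fix $s$ at which $p$ and $f_\varepsilon$ are differentiable, and let $q=p_\varepsilon(s)$. Let $w$ be the component of $v$ orthogonal to $\mathcal Lq$. Then $\|w\|\le1$ and $\|v-w\|=|f_\varepsilon(s)|/\|\mathcal Lq\|$.

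For small $\tau>0$, apply quasi-monotonicity to $q$ and $q+\tau(w+\eta\mathcal Lq)$, and let $\eta\downarrow0$. This gives $\langle\mathcal L(q+\tau w)-\mathcal Lq,w\rangle\ge0$, and therefore

$$\langle\mathcal L(q+\tau w)-\mathcal Lq,v\rangle\ge-\tau\|v-w\|.$$

Also,

$$\|p_\varepsilon(s+\tau)-q-\tau w\|\le\tau\big(\|a'\|+\varepsilon+\|v-w\|\big)+o(\tau).$$

Since $\mathcal L$ is $1$-Lipschitz, it follows that

$$f_\varepsilon'\ge-\frac{2|f_\varepsilon|}{\|\mathcal Lp_\varepsilon\|}-\|a'\|-\varepsilon.$$

Integrate over an arbitrary subinterval, let $\varepsilon\to0$, and differentiate again. □

**Theorem 4.4** *Under Assumption 3.1, $\widetilde{\mathcal L}$ is a quasi-monotone extension of $\mathcal L$ to $\mathcal H$, and*

$$\|\widetilde{\mathcal L}x-\widetilde{\mathcal L}y\|\le C\big(\|x-y\|^\alpha+\|x-y\|\big)\qquad(x,y\in\mathcal H),\tag{4.6}$$

*where $C$ depends only on $\alpha$ and $M$. If $\mathcal L$ is monotone, then $\mathcal G$ is a monotone extension satisfying the same bound.*

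*Proof* Both operators agree with $\mathcal L$ on $\mathcal K$, and $\mathcal G$ satisfies (4.6) by Lemma 4.2. On a line, put

$$g=\langle\mathcal Gx(s),v\rangle=f+Am.$$

Since $f$ is Lipschitz and $m$ is nondecreasing, $g(s_2)-g(s_1)\ge\int_{s_1}^{s_2}g'$ for $s_1<s_2$.

If $\mathcal L$ is monotone, Lemmas 4.2 and 4.3 give $g'\ge0$ almost everywhere. Here we use that $a'=0$ almost everywhere on $\{s:x(s)\in\mathcal K\}$. Hence $\mathcal G$ is monotone.

*The bound for $\widetilde{\mathcal L}$.* Let $u=\mathcal LP$ and $b=A_1\omega(d)$, so that $\lambda\|u\|=(\|u\|-b)_+$. We may suppose that $\lambda(x)\ge\lambda(y)$ and $\lambda(x)>0$. Then $\|A\mathcal Nx\|\le b(x)<\|u(x)\|$, so

$$\begin{aligned}\|\widetilde{\mathcal L}x-\widetilde{\mathcal L}y\|&\le2(\lambda(x)-\lambda(y))\|u(x)\|+\|\mathcal Gx-\mathcal Gy\|\\&\le4\|u(x)-u(y)\|+2|b(x)-b(y)|+\|\mathcal Gx-\mathcal Gy\|.\end{aligned}$$

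As $\omega$ is increasing and subadditive, (4.6) follows.

*Segments outside $\mathcal K$.* Let $x\ne y$, $v=(y-x)/\|y-x\|$ and $D=\max\{d(x),d(y)\}$. Suppose that the open segment $(x,y)$ misses $\mathcal K$, and that $\lambda>0$ at an endpoint where $d=D$. We claim that

$$\langle\mathcal Gx,v\rangle>0\quad\Longrightarrow\quad\langle\mathcal Gy,v\rangle>0.\tag{4.7}$$

By Lemma 2.2(iii), $\|x-y\|\le2M\omega(D)$. Hence, throughout the segment, $d\le D$ and

$$\|\mathcal Lp\|\ge(A_1-2M)\,\omega(D)\ge A\,\omega(D).$$

Put $k=2/(A\omega(D))$. Using $|f|\le|g|+A|m|$, Lemma 4.3 and (4.1), we get

$$g'\ge-k|g|-\frac{2|m|}{\omega(D)}-\|a'\|+Am'\ge-k|g|$$

almost everywhere. If $g$ started positive and had a first zero $s_*$, then $0\le g(s)\le k\int_s^{s_*}g$ for $s\le s_*$ on the segment. Gronwall's inequality would force $g=0$ there. This proves (4.7).

*Quasi-monotonicity.* Suppose that $\langle\widetilde{\mathcal L}x,v\rangle>0>\langle\widetilde{\mathcal L}y,v\rangle$, where $v=(y-x)/\|y-x\|$. Then $\lambda(x),\lambda(y)>0$. By (4.7), the segment $[x,y]$ meets $\mathcal K$. Let $\bar x$ and $\bar y$ be its first and last points in $\mathcal K$.

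We have $\langle\mathcal L\bar x,v\rangle>0$. This is immediate if $\bar x=x$, and otherwise follows from (4.7) on $[x,\bar x]$. In the same way, going from $y$ to $\bar y$, we get $\langle\mathcal L\bar y,v\rangle<0$. Thus $\bar x\ne\bar y$, and this pair violates the quasi-monotonicity of $\mathcal L$. □

We turn to the lower bounds. A *patch* consists of a centre $c\in\mathcal K$, a radius $\varrho>0$ and a direction $u\ne0$. Its *support* is $U=\{y\in\mathcal K:\|y-c\|<\varrho\}$, and its *field* is

$$y\mapsto(\varrho-\|y-c\|)_+\,\frac{u}{\|u\|}.$$

The patch *points away from* $E\subset\mathcal K$ if $\langle u,z-y\rangle>0$ for all $z\in U$ and $y\in E$.

**Lemma 4.5** *Let $\operatorname{diam}\mathcal K\le1$, $E\subset\mathcal K$ and $0<\theta\le1/4$. Let $I\subset S(n,h)$ be a segment of length $r$, where $0<h\le\theta^2r/80$. Suppose that a unit vector $w$ satisfies*

$$\langle w,z-y\rangle\ge4\theta\qquad(z\in I,\ y\in E).\tag{4.8}$$

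*Then there are two patches of radii at most $\theta r/4$, centred at the endpoints $q$ and $p$ of $I$, and a point $x$ with $\|x-q\|=20h/\theta$, such that:*

(i) *the first patch points away from $E$, and the second points away from both $E$ and the support of the first;*

(ii) *every quasi-monotone $\mathcal F:\mathcal K\cup\{x\}\to\mathcal H$ that agrees with each field at its centre satisfies $\|\mathcal Fx-\mathcal Fq\|\ge\theta^2r/32$.*

*Proof* Label the endpoints so that $e=(p-q)/r$ satisfies $\langle w,e\rangle\ge0$, and put $u=w+\theta e$. Then

$$\|u\|\le2,\qquad\langle u,e\rangle\ge\theta,\qquad\langle u,z-y\rangle\ge3\theta\quad(z\in I,\ y\in E).$$

The first patch has centre $q$, radius $\theta r/4$ and direction $u$. It points away from $E$. If $U$ is its support, then $\langle u,p-y\rangle\ge\theta r/2$ for all $y\in E\cup U$.

Let $\tau=4h/(\theta r)\le1/4$ and $\hat u=n+\tau u$. For $y\in E\cup U$,

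$$\langle\hat u,p-y\rangle\ge-h+2h=h.$$

So a patch with centre $p$, direction $\hat u$ and sufficiently small radius points away from $E\cup U$.

Put $s=20h/\theta\le\theta r/4$ and $x=q+sn$. Then

$$\langle\hat u,x-p\rangle\ge s(1-2\tau)-h-2\tau r\ge\frac{10h}\theta-h-\frac{8h}\theta>0.$$

Quasi-monotonicity gives $\langle\mathcal Fx,p-x\rangle\le0$. On the other hand, $\langle u,p-x\rangle\ge\theta r-2s\ge\theta r/2$, so $\langle\mathcal Fq,p-x\rangle\ge\theta^2r^2/16$. Since $\|p-x\|\le2r$, assertion (ii) follows. □

**Lemma 4.6** *Let (A1) hold, let $0<\alpha\le1$, and suppose that (2.1) fails for every $M$. Then there is a Lipschitz quasi-monotone operator on $\mathcal K$ that has no $\alpha$-Hölder quasi-monotone extension to $\mathcal K+B[0,\varepsilon]$ for any $\varepsilon>0$.*

*Proof* After rescaling, $\operatorname{diam}\mathcal K\le1$. We apply Lemma 4.5 repeatedly, with $E$ the union of the supports already chosen. At stage $i$ we arrange that

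$$\frac{20h}\theta\le\frac1i,\qquad\frac{\theta^2r}{32}\ge i\Big(\frac{20h}\theta\Big)^\alpha.\tag{4.9}$$

For this it suffices to have, at each stage, a fixed $\theta$ and a sequence of segments satisfying (4.8) with $r/h^\alpha\to\infty$. Indeed, $h\to0$ and $h/r\to0$ along such a sequence.

*Case A: $\sup_n\operatorname{diam}S(n,h)\to0$ as $h\to0$.* Choose segments $I_k\subset S(n_k,h_k)$ of lengths $r_k$, with $h_k>0$ and $r_k/h_k^\alpha\to\infty$. Then $h_k\to0$, and hence $r_k\to0$. We may assume that

$$\liminf_{l\to\infty}\operatorname{dist}(I_l,I_k)\ge r_k/2\quad\text{for every }k.\tag{4.10}$$

To see this, suppose first that the midpoints have no convergent subsequence. Then pass to a uniformly separated subsequence and discard finitely many terms. Otherwise, pass to a subsequence with limit $b$, and replace each $I_k$ by whichever of its two end thirds is farther from $b$.

We maintain the condition $\liminf_k\operatorname{dist}(I_k,E)>0$. Given such an $E$, take $\delta>0$ smaller than this lower limit. Choose $\theta\in(0,1/4]$ so that all slices of depth $8\theta$ have diameter less than $\delta$. For large $k$ we have $h_k\le4\theta$, and $E$ misses $S(n_k,8\theta)$. Thus (4.8) holds with $I=I_k$ and $w=n_k$. The new supports lie within $r_k/16$ of the chosen $I_k$, so (4.10) preserves the condition.

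*Case B: the supremum does not tend to zero.* There are $r_0>0$, positive numbers $h_k\to0$, and segments

$$\{b_k-se_k:0\le s\le r_0\}\subset S(n_k,h_k),\qquad\|e_k\|=1.$$

Take $b_k$ to be an endpoint of largest norm, so that $\langle b_k,e_k\rangle\ge r_0/2$. Pass to a subsequence along which $\|b_k\|$ and $\langle b_k,e_k\rangle$ converge. Then $\|b_k-se_k\|$ converges uniformly to a function $\phi(s)$ that is strictly decreasing on $[0,r_0/2]$.

We maintain the condition $R:=\sup_{y\in E}\|y\|<\phi(0)$, with $R=0$ when $E$ is empty. Choose $s\in(0,r_0/4]$ with $4s<\phi(0)-R$. Then choose $\theta\in(0,s/4]$ with $\theta<\phi(0)-\phi(s)$. For large $k$, (4.8) holds with

$$I=[b_k-2se_k,\ b_k-se_k],\qquad w=b_k/\|b_k\|,$$

because $\|b_k\|-2s-R\ge s$. Here $r=s$ is fixed and $h_k\to0$. Points of the new supports have norm at most $\phi(s)+\theta/4+o(1)$, so the condition is preserved when $k$ is large.

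*The operator.* In both cases we obtain a sequence of patches, each pointing away from all earlier supports. In particular, the supports are pairwise disjoint. The sum $\mathcal L$ of the fields is therefore $2$-Lipschitz on $\mathcal K$.

A failure of quasi-monotonicity would give $y,z$ with $\langle\mathcal Ly,z-y\rangle>0$ and $\langle\mathcal Lz,y-z\rangle>0$. This is impossible within one support, where the direction is constant. It is impossible for two different supports, because the later patch points away from the earlier one. Finally, Lemma 4.5(ii) and (4.9) exclude every $\alpha$-Hölder quasi-monotone extension to $\mathcal K+B[0,\varepsilon]$. □

**Theorem 4.7** *Let $\dim\mathcal H\ge2$, let $\mathcal K$ be bounded, closed and convex with more than one point, and let $0<\alpha\le1$. The following are equivalent.*

(a) *$\mathcal K$ is uniformly convex of power type $1/\alpha$.*

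(b) *Every Lipschitz quasi-monotone operator on $\mathcal K$ has a quasi-monotone extension to $\mathcal H$ that is $\alpha$-Hölder on bounded sets.*

(c) *There is $C$ such that every $1$-Lipschitz quasi-monotone operator on $\mathcal K$ has a quasi-monotone extension to $\mathcal H$ satisfying (4.6).*

(d) *There is $C$ such that every $1$-Lipschitz monotone operator on $\mathcal K$ has a monotone extension to $\mathcal H$ satisfying (4.6).*

*These statements fail for every such $\mathcal K$ when $\alpha>1/2$. They hold for balls when $\alpha=1/2$.*

*Proof* Theorem 4.4 shows that (a) implies (c) and (d). Clearly (c) implies (b), and (b) implies (a) by Lemma 4.6.

Assume (d). Let $0<h\le1$, and let $p_\pm\in S(n,h)$ have midpoint $\bar p$. Let $2r$ be the norm of the component of $p_+-p_-$ orthogonal to $n$, so that $\|p_+-p_-\|\le2r+h$.

Suppose that $r\ge h$, and let $e$ be the unit vector along that component. Introduce the coordinates $y=\langle e,x-\bar p\rangle$ and $t=\sigma(n)-\langle n,x\rangle$. By Lemma 2.3,

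$$\mathcal Lx=\psi(y,t)\,(te+yn)$$

is monotone and $2$-Lipschitz on $\mathcal K$, and $\mathcal L\bar p=0$.

The point $x^*=\bar p+(t(\bar p)+h)n$ has coordinates $(0,-h)$, and $\|x^*-\bar p\|\le2h$. Every monotone extension $\mathcal F$ satisfies

$$\langle\mathcal Fx^*,x^*-p_\pm\rangle\ge\langle\mathcal Lp_\pm,x^*-p_\pm\rangle=\frac{hr^2}{\sqrt{r^2+t(p_\pm)^2}}\ge\frac{hr}{\sqrt2}.$$

Averaging the two inequalities gives $\|\mathcal Fx^*-\mathcal F\bar p\|\ge r/(2\sqrt2)$. By (d), $r\le4\sqrt2\,C\omega(2h)$.

Whether or not $r\ge h$, it follows that $\|p_+-p_-\|$ is at most a fixed multiple of $h^\alpha$. For $h>1$, (2.1) follows from boundedness. This proves (a).

The restriction $\alpha\le1/2$ is Lemma 2.2(ii). For the unit ball, $y\in S(n,h)$ implies $\|y-n\|^2\le2h$, so (a) holds with $\alpha=1/2$. □

## 5 Examples

We now take the feasible set to be a ball in $\ell_2$, as in [1, Example 5.1], and include weak continuity. The operators below are monotone and given by explicit formulas. We write $(e_j)$ for the standard basis of $\ell_2$.

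**Example 5.1** Let $\mathcal H_1=\mathbb R^3\oplus\ell_2$, with points $x=(y,t,z,w)$. Let

$$\mathcal B_1=\{x:\|x\|^2\le2t\},$$

which is the ball of radius one about $(0,1,0,0)$. With $\psi$ as in Lemma 2.3 and $w^2=(w_j^2)_j$, define

$$\mathcal L_1(y,t,z,w)=\Big(\psi t,\ -\psi y,\ 1,\ w+\tfrac14\psi w^2\Big).$$

The constant third component turns an obstruction to monotonicity into an obstruction to quasi-monotonicity. This is in the spirit of the fact that an operator is monotone if all its translates by constant vectors are quasi-monotone [2].

*The operator is monotone, Lipschitz and sequentially weakly continuous.* On $\mathcal B_1$ we have $|w_j|\le1$ and $\|w^2\|\le\|w\|^2\le2t$. At interior points, (2.2) gives

$$\langle\dot{\mathcal L}_1,\dot x\rangle\ge t^2\dot\psi^2-\tfrac12t|\dot\psi|\|\dot w\|+\tfrac12\|\dot w\|^2\ge0.$$

The derivative of the last component has norm at most $\frac32\|\dot w\|+\frac12t|\dot\psi|\le2\|\dot x\|$. Since $\mathcal L_1$ is continuous on $\mathcal B_1$, it is monotone and $3$-Lipschitz.

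Let $x_k\rightharpoonup x$ in $\mathcal B_1$. If $x=0$, then $\|x_k\|^2\le2t_k\to0$, so $\mathcal L_1x_k\to\mathcal L_10$. If $x\neq0$, then $t>0$, and the bounded sequence $\mathcal L_1x_k$ converges to $\mathcal L_1x$ coordinatewise, hence weakly.

Now let $\mathcal F$ be any quasi-monotone extension of $\mathcal L_1$ to $\mathcal B_1+B[0,\varepsilon]$. For $x$ in this set and $p_\pm\in\mathcal B_1$,

$$\langle\mathcal L_1p_\pm,x-p_\pm\rangle>0\ \text{ for both signs}\quad\Longrightarrow\quad\langle\mathcal Fx,\ p_++p_--2x\rangle\le0.\tag{5.1}$$

*The extension is not Hölder of any exponent above $1/2$.* For small $r>0$, take

$$x=(0,-r^2,0,0),\qquad p_\pm=(\pm r,\ r^2,\ r^3/2,\ 0)\in\mathcal B_1.$$

Then

$$\langle\mathcal L_1p_\pm,x-p_\pm\rangle=\frac{r^3}{\sqrt{1+r^2}}-\frac{r^3}2>0.$$

By (5.1), $\langle\mathcal Fx,v\rangle\le0$ for $v=(0,4,r,0)$, whereas $\langle\mathcal F0,v\rangle=r$. Thus

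$$\|\mathcal Fx-\mathcal F0\|\ge\tfrac15\|x\|^{1/2}.\tag{5.2}$$

*The extension is not sequentially weakly continuous.* Fix $0<s\le\min\{\varepsilon,1/4\}$ and put

$$\eta=\frac{s^2}{10},\qquad g_\pm=(s\mp\eta)\pm\frac3{20}(s\mp\eta)^2,\qquad z_\pm=\pm\eta g_\pm-\frac{\eta^2}4.$$

Then $g_+-g_-=\frac3{10}(s^2+\eta^2)-2\eta\ge\eta$, so $z_++z_-\ge\eta^2/2$. For each $j$ take

$$x_j=(0,0,0,se_j),\qquad p_\pm=\big(\pm\tfrac35,\ \tfrac45,\ z_\pm,\ (s\mp\eta)e_j\big).$$

We have $\|p_\pm\|^2\le8/5$, so $p_\pm\in\mathcal B_1$. Also,

$$\langle\mathcal L_1p_\pm,x_j-p_\pm\rangle=-z_\pm\pm\eta g_\pm=\eta^2/4>0.$$

The vector $v=p_++p_--2x_j=(0,\frac85,z_++z_-,0)$ does not depend on $j$. By (5.1),

$$\langle\mathcal Fx_j,v\rangle\le0<z_++z_-=\langle\mathcal F0,v\rangle,$$

although $x_j\rightharpoonup0$.

**Example 5.2** Let $\mathcal H_2=\mathbb C\oplus\ell_2$, regarded as a real Hilbert space, and let $\mathcal B_2$ be its unit ball. Define

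$$b(\xi)=\sum_{n\ge1}2^{-n}\operatorname{Re}\big(\xi^{4^n}\big),\qquad\mathcal W(\xi,w)=(0,\ b(\xi)w),\qquad\mathcal L_2=8I+\mathcal W.$$

The function $b$ is the harmonic extension of a Weierstrass function of Hölder exponent $1/2$ (see [8]).

*The operator is strongly monotone, Lipschitz and sequentially weakly continuous.* The function $b$ is continuous on the closed disc, and $|b|\le1$. For $|\xi|<1$,

$$|\nabla b(\xi)|\le\sum_{n\ge1}2^n|\xi|^{4^n-1}\le\frac43\sum_{k\ge1}k^{-1/2}|\xi|^{k-1}\le\frac4{\sqrt{1-|\xi|}}.\tag{5.3}$$

The second inequality compares the $n$th term with the block $4^{n-1}<k\le4^n$. The third follows by splitting the sum at $k=(1-|\xi|)^{-1}$.

On $\mathcal B_2$ we have $\|w\|^2\le2(1-|\xi|)$. Hence $\mathcal W$ is Lipschitz with constant $1+4\sqrt2<7$, and $\mathcal L_2$ is strongly monotone. Sequential weak continuity is immediate from the formula.

*No extension to a larger ball is both Lipschitz and sequentially weakly continuous.* Otherwise, subtracting $8I$, we obtain a $\Lambda$-Lipschitz, sequentially weakly continuous extension $\mathcal F$ of $\mathcal W$ to $(1+\varepsilon)\mathcal B_2$, with $0<\varepsilon<1$.

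Let $|\xi|=1$ and $\|w\|\le\varepsilon$. Put $\hat\xi=(1-\|w\|^2)\xi$. Then $(\hat\xi,w)\in\mathcal B_2$, and (5.3) gives $|b(\xi)-b(\hat\xi)|\le8\|w\|$. Therefore

$$\|\mathcal F(\xi,w)-(0,b(\xi)w)\|\le(\Lambda+8)\|w\|^2.\tag{5.4}$$

Put $\kappa=1/(8\Lambda+64)$ and fix a positive integer $J$. For an integer $N>J$ and $1\le k\le J$, let

$$n_k=N-k,\qquad s_k=\kappa2^{-n_k}.$$

Take $N$ so large that $2s_J\le\varepsilon$. We shall choose indices $j_1<\dots<j_J$ and use the vectors

$$w^{(k)}=\sum_{l\le k}s_le_{j_l},\qquad\|w^{(k)}\|^2\le2s_k^2.$$

Once $j_k$ is chosen, define for $\|w\|\le\varepsilon$

$$c_k(w)=\frac1\pi\int_0^{2\pi}\big\langle\mathcal F(e^{\mathrm i\vartheta},w),(0,e_{j_k})\big\rangle\cos(4^{n_k}\vartheta)\,d\vartheta.$$

For any choice of the indices, (5.4) gives

$$c_k(w^{(k)})\ge s_k2^{-n_k}-4(\Lambda+8)s_k^2=\tfrac\kappa2\,4^{-n_k}.$$

Each $c_k$ is sequentially weakly continuous, by dominated convergence. Moreover, $w^{(l)}+s_{l+1}e_j\rightharpoonup w^{(l)}$ as $j\to\infty$. We can therefore choose the indices successively so that

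$$c_k(w^{(l)})>\tfrac\kappa4\,4^{-n_k}\qquad(1\le k\le l\le J).\tag{5.5}$$

Let $u_k(\vartheta)=\langle\mathcal F(e^{\mathrm i\vartheta},w^{(J)}),(0,e_{j_k})\rangle$. These functions are periodic and Lipschitz, and $\sum_k(u_k')^2\le\Lambda^2$ almost everywhere. Integration by parts, Bessel's inequality and (5.5) give

$$\frac1\pi\int_0^{2\pi}(u_k')^2\,d\vartheta\ge\big(4^{n_k}c_k(w^{(J)})\big)^2>\frac{\kappa^2}{16}.$$

Summing over $k$ yields $J\kappa^2/16\le2\Lambda^2$. Since $J$ is arbitrary, this is a contradiction.

**Theorem 5.3** *Let $\mathcal K$ be the closed unit ball of $\ell_2$. There is a monotone, Lipschitz, sequentially weakly continuous operator $\mathcal L:\mathcal K\to\ell_2$, with $\|\mathcal Lx\|\ge1$ on $\mathcal K$, such that:*

(i) *for every $\varepsilon>0$, no extension to $(1+\varepsilon)\mathcal K$ has two of the properties (Q), (L), (W);*

(ii) *each of these properties is held by some extension to $\ell_2$;*

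(iii) *some monotone extension to $\ell_2$ is $\frac12$-Hölder on bounded sets, but no quasi-monotone extension to any $(1+\varepsilon)\mathcal K$ is Hölder of a larger exponent.*

*Proof* Identify $\ell_2$ with $\mathcal H_1\oplus\mathcal H_2$, let $c$ be the centre of $\mathcal B_1$, and put

$$\mathcal L(x_1,x_2)=\big(\mathcal L_1(x_1+c),\ \mathcal L_2x_2\big).$$

This operator has the stated properties on $\mathcal K$.

Given an extension, restrict it to $\mathcal H_i$ and project its values onto $\mathcal H_i$. This preserves (Q), (L), (W) and Hölder continuity. Up to translation, it produces an extension of $\mathcal L_i$. Example 5.1 excludes (Q) together with (L) or (W), and Example 5.2 excludes (L) together with (W). This proves (i). Assertion (iii) follows from Theorem 4.4 and (5.2).

For (ii), property (Q) is covered by (iii), and $\mathcal LP_{\mathcal K}$ has (L). For (W), put $S_j(x)=\sum_{i\le j}x_i^2$ and

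$$(\mathcal Rx)_j=\operatorname{sgn}(x_j)\sqrt{\min\{S_j(x),1\}-\min\{S_{j-1}(x),1\}}.$$

The map $\mathcal R$ retracts $\ell_2$ onto $\mathcal K$, and each of its coordinates is a continuous function of finitely many coordinates. Hence $\mathcal L\mathcal R$ has (W). □

Thus a theorem proved under (B2) cannot be transferred by extension to all operators that satisfy (B2) on $\mathcal K$. When $\mathcal K$ has interior points, one can instead keep the perturbation in [1, Lemma 4.4] inside $\mathcal K$. The argument is a routine variation, included for completeness. It applies to $\mathcal LP_{\mathcal K}$ for the operator of Theorem 5.3.

**Proposition 5.4** *Let $\mathcal K$ be closed and convex with nonempty interior. Let $\mathcal L$ satisfy (L) on $\mathcal H$, and (Q) and (W) on $\mathcal K$. Suppose that $z_k=P_{\mathcal K}(w_k-\zeta_k\mathcal Lw_k)$, where $\inf_k\zeta_k>0$, $w_k-z_k\to0$ and $z_k\rightharpoonup z$. Then $z$ solves (1.1).*

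*Proof* We have $z\in\mathcal K$, and we may assume that $\mathcal Lz\ne0$. Lemma 2.1 and (L) give

$$\liminf_k\langle\mathcal Lz_k,y-z_k\rangle\ge0\qquad(y\in\mathcal K).$$

For an interior point $y$, apply this to $y-\delta\mathcal Lz\in\mathcal K$ with $\delta>0$ small. By (W),

$$\liminf_k\langle\mathcal Lz_k,y-z_k\rangle\ge\delta\|\mathcal Lz\|^2>0.$$

Now (Q) gives $\langle\mathcal Ly,y-z\rangle\ge0$, and by continuity this holds for all $y\in\mathcal K$. Replace $y$ by $z+\tau(y-z)$, divide by $\tau$, and let $\tau\downarrow0$. □

## 6 Conclusion

Assumption (B2) of [1] restricts the variational inequality itself, and not only the formula chosen for the operator outside the feasible set. On the unit ball of $\ell_2$, its three parts can all hold for a monotone operator without zeros, while no two of them hold for any extension to a larger ball.

For bounded feasible sets with more than one point, in dimension at least two, the Hölder exponents that quasi-monotone extensions of Lipschitz operators can always attain are determined exactly by the power type of uniform convexity. The largest possible exponent is $1/2$. We have not treated unbounded feasible sets or moduli of continuity outside the Hölder scale.

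## References

1. Abuchu, J.A., Ofem, A.E., Işık, H., Ugwunnadi, G.C., Narain, O.K.: Modified inertial viscosity extrapolation method for solving quasi-monotone variational inequality and fixed point problems in real Hilbert spaces. J. Inequal. Appl. **2024**, 38 (2024)
2. Aussel, D., Corvellec, J.-N., Lassonde, M.: Subdifferential characterization of quasiconvexity and convexity. J. Convex Anal. **1**, 195–201 (1994)
3. Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133–158 (2017)
4. Balashov, M.V., Repovš, D.: Uniform convexity and the splitting problem for selections. J. Math. Anal. Appl. **360**, 307–316 (2009)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
6. De Bernardi, C.A., Veselý, L.: On extension of uniformly continuous quasiconvex functions. Proc. Am. Math. Soc. **151**, 1705–1716 (2023)
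7. De Bernardi, C.A., Veselý, L.: Extending quasiconvex functions from uniformly convex sets. arXiv:2603.05206 (2026)
8. Hardy, G.H.: Weierstrass's non-differentiable function. Trans. Am. Math. Soc. **17**, 301–325 (1916)
9. Karamardian, S., Schaible, S., Crouzeix, J.-P.: Characterizations of generalized monotone maps. J. Optim. Theory Appl. **76**, 399–413 (1993)
10. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. **22**, 77–108 (1934)
11. Liu, H., Yang, J.: Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput. Optim. Appl. **77**, 491–508 (2020)
12. Matoušková, E.: Extensions of continuous and Lipschitz functions. Can. Math. Bull. **43**, 208–217 (2000)
13. Minty, G.J.: On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions. Bull. Am. Math. Soc. **76**, 334–339 (1970)
14. Robinson, S.M.: Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
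15. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
16. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
17. Vial, J.-P.: Strong convexity of sets and functions. J. Math. Econ. **9**, 187–205 (1982)
18. Wang, M., Liu, H., Yang, J.: A reconsideration of quasimonotone variational inequality problems. arXiv:2506.09389 (2025)
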